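\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Limit Laws for $t$-Wise Independence\\ with Sparse Local Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ random variables with values in $[0,1]$, placed on the vertices of a graph of degree at most $d$, such that the variables on each independent set are $t$-wise independent. We determine all limit laws of their centered sum, divided by $\frac12\sqrt{(d+1)n}$, when $d=o(n)$ and $t\to\infty$. They are exactly the laws of the random mean in a representation of the standard normal law as a mixture of normal laws. Consequently the best possible one-sided tail bound, in the limit, is twice the normal tail. With normal marginals and a different scale, the same class is the set of limit laws on random regular graphs of fixed degree and on finite-range tori.
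\end{abstract}

\section{Introduction}

A sum $X=\sum_{i=1}^n X_i$ of bounded independent random variables is concentrated around its mean, and if its variance is large then it is nearly normal. Both facts survive two standard relaxations of independence.

The first is $t$-wise independence. Benjamini, Gurel-Gurevich and Peled \cite{BGP12} show that a sum of $t$-wise independent fair bits is asymptotically normal whenever $t\to\infty$; see also Diakonikolas et al.\ \cite{DGJSV10}. The second is a dependency graph in the strong sense, in which any two sets of vertices with no edge between them carry independent families of variables. For sparse graphs a central limit theorem was proved by Janson \cite{J88}, and rates of convergence are known \cite{CS04,JL24,CSZ26}. These results assume at least that each variable is independent of all its non-neighbors jointly.

Gradwohl and Yehudayoff \cite{GY07} study a model that asks for less. Variables \emph{$t$-agree} with a graph if those on each independent set are $t$-wise independent. Building on Janson \cite{J04}, they prove that concentration survives: if the graph has degree at most $d$, then $X$ fluctuates on a scale of at most $\sqrt{(d+1)n}$. This note asks what becomes of the central limit theorem. Which laws can $X$ have on that scale? We have not found this question in the literature.

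The limit need not be normal, even for a perfect matching and $t=n$, but it can be described completely. Suppose that $d=o(n)$ and $t\to\infty$, at any rate. The possible limits are the variables $Z$ that become standard normal upon adding centered Gaussian noise of a suitable \emph{random} variance. That variance is an explicit quadratic function of the $X_i$, and we prove a Berry--Esseen bound for the corrected sum. It follows that the largest limiting probability of exceeding $a>0$ is exactly twice the normal tail. For comparison, the bound of \cite{J04} in terms of the degree is $e^{-a^2/2}$, which is larger by a factor of order $a$ for large $a$, and which requires full independence on independent sets. Our bound has an additive error, so it does not replace those of \cite{J04,GY07} in the far tail.

The proof follows an idea of McLeish \cite{M74}, who derived the martingale central limit theorem from $\E\prod_j(1+\ii\xi Y_j)=1$. We replace the product by the independence polynomial of the graph, and control it by the Mayer expansion (see Scott and Sokal \cite{SS05}). Filling in missing variance with noise is also a device from martingale theory; see Bolthausen \cite{B82}. That a normal law is a mixture of normal laws in many ways goes back at least to Teicher \cite{T60}; see also Ritov \cite{R25}.

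\subsection{Motivation}

\subsubsection{Adaptive choices}
Toss one fair coin for each edge of a perfect matching, in order, and write the result at one endpoint. Before each toss, an adversary who sees the past decides whether the other endpoint gets the same sign or the opposite one. Whatever the adversary does, the signs on each independent set are independent. The total is a random walk that the adversary may stop at will, and by the reflection principle stopping can double the probability of ending above a given level. Our results show that, asymptotically, no graph of small degree and no joint law does better on its own scale. They also show that some limit laws are not those of a stopped Brownian motion.

\subsubsection{Testing a mean}
The variance of the noise in Theorem~\ref{thm:main} can be computed from the observations, their hypothesized means and the graph. So when $d=o(n)$ and $t\to\infty$, the corrected sum gives a randomized test of asymptotically exact level, although the law of $X$ itself is unknown.

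\section{Definitions}

Graphs are simple and have vertex set $[n]=\{1,\dots,n\}$. We write $i\simeq j$ if $i=j$ or $i$ and $j$ are adjacent, and sums over $i\simeq j$ run over ordered pairs. When the degree is at most $d$ we put $D=d+1$. The letter $N$ denotes a standard normal variable independent of everything else, $\varphi$ is its density, and $\bar\Phi(a)=\Pr[N\ge a]$. We write $x_+=\max(x,0)$.

\begin{definition}[$t$-agree \cite{GY07}]
The variables $X_1,\dots,X_n$ \emph{$t$-agree} with $G$ if $\{X_i:i\in I\}$ is independent whenever $I$ is an independent set of $G$ of size at most $t$. They \emph{agree} with $G$ if this holds for all $t$.
\end{definition}

This property is preserved when $t$ is lowered, and when a function is applied to each variable separately. For $t\ge2$ it gives $\Var\sum_i X_i\le D\sum_i\Var X_i$.

\begin{definition}[Gaussian center]
A law on $\mathbb R$ is a \emph{Gaussian center} if it is the law of $Z$ for some random pair $(Z,W)$, with $W\ge0$, such that $Z+\sqrt W N$ is standard normal. Equivalently,
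\begin{equation}\label{eq:center}
\E\, e^{\ii\xi Z-\xi^2W/2}=e^{-\xi^2/2}\qquad\text{for all }\xi\in\mathbb R .
\end{equation}
The set of Gaussian centers is denoted by $\cC$.
\end{definition}

The remaining definitions are needed only for Theorem~\ref{thm:graphs}.

\begin{definition}[Lov\'asz number]\label{def:theta}
The number $\vartheta(\bar G)$ is the least $\kappa$ for which some positive semidefinite matrix $P$ has $P_{ii}=\kappa-1$ for all $i$ and $P_{ij}=-1$ for all edges $ij$ of $G$. By \cite{L79}, it is also the maximum of $\sum_{i,j}\Sigma_{ij}/\operatorname{tr}\Sigma$ over nonzero positive semidefinite $\Sigma$ with $\Sigma_{ij}=0$ for $i\not\simeq j$.
\end{definition}

\begin{definition}[hyperfinite, locally tree-like]
A sequence of graphs is \emph{hyperfinite} if for every $\eps>0$ there is an $r$ such that each graph, after deletion of at most $\eps n$ vertices, has components of size at most $r$. It is \emph{locally tree-like} if, for every $R$, the ball of radius $R$ induces a tree around all but $o(n)$ vertices.
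\end{definition}

\section{Results}

Our main result is a central limit theorem with a random correction.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $G$ have $n$ vertices and degree at most $d$, and let $1\le t\le (n/D)^{1/4}$. Let $X_1,\dots,X_n$ take values in $[0,1]$ and $t$-agree with $G$. Let $v\in(0,1]$ satisfy $v\ge\frac1n\sum_i\Var X_i$. Put $\sigma^2=vnD$, $Y_i=X_i-\E X_i$, and
$$Z=\frac1\sigma\sum_i Y_i,\qquad W=\Big(1-\frac1{\sigma^2}\sum_{i\simeq j}Y_iY_j\Big)_+ .$$
Then for every real $a$,
$$\Big|\Pr\big[Z+\sqrt W N\ge a\big]-\bar\Phi(a)\Big|\le\frac{C}{\sqrt{vt}} .$$
\end{theorem}

One may always take $v=1/4$, and a larger $t$ may be lowered to $\lfloor (n/D)^{1/4}\rfloor$. For fair bits, $d=0$ and $v=1/4$ we have $W=0$. Hence by \cite[Theorem 10]{BGP12} the dependence on $t$ cannot be improved by more than a factor of order $\sqrt{\log t}$.

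\begin{corollary}\label{cor:tail}
Under the same assumptions, for every $a>0$,
$$\Pr[X-\E X\ge a\sigma]\le 2\bar\Phi(a)+\frac{2C}{\sqrt{vt}} .$$
\end{corollary}

Theorem~\ref{thm:main} is the only constraint on the limit law.

\begin{theorem}\label{thm:limits}
Define $Z$ as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] Fix $v\in(0,1]$. Consider a sequence of families of $[0,1]$-valued variables, of average variance at most $v$, that $t$-agree with graphs of degree at most $d$, where $t\to\infty$ and $n/D\to\infty$. Then the laws of $Z$ are tight, and all their limit points lie in $\cC$.
\item[(b)] Let $\nu\in\cC$, let $d$ be odd and let $v=1/4$. For each $m$ there are $Be(1/2)$ variables that agree with the disjoint union of $m$ cliques of size $d+1$, such that the law of $Z$ tends to $\nu$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

On a particular graph the sum may live on a scale smaller than $\sqrt{nD}$. For two natural families we find that scale, and the class of limit laws is again $\cC$.

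\begin{theorem}\label{thm:graphs}
Fix $d\ge1$, and let $(G_n)$ be a sequence of $d$-regular graphs on $n\to\infty$ vertices. Assume one of the following.
\begin{enumerate}
\item[(i)] The graphs are vertex-transitive and hyperfinite, and $\vartheta(\bar G_n)\to\kappa$.
\item[(ii)] The graphs are locally tree-like, $d\ge2$, their least adjacency eigenvalues tend to $-2\sqrt{d-1}$, and $\kappa=1+d/(2\sqrt{d-1})$.
\end{enumerate}
Then:
\begin{enumerate}
\item[(a)] If $X_1,\dots,X_n$ all have one fixed law of mean $0$ and variance $1$, and $t_n$-agree with $G_n$ where $t_n\to\infty$, then the laws of $X/\sqrt{\kappa n}$ are tight and all their limit points lie in $\cC$.
\item[(b)] Every law in $\cC$ is the limit law of $X/\sqrt{\kappa n}$ for some standard normal variables that agree with $G_n$.
\end{enumerate}
\end{theorem}

Case (i) includes tori $(\mathbb Z/m\mathbb Z)^k$ with a fixed finite set of generators, along any subsequence on which the Lov\'asz number converges. Case (ii) holds with high probability for random $d$-regular graphs with $d\ge3$, by the theorems of McKay \cite{M81} and Friedman \cite{F08}.

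Finally, we compare $\cC$ with the laws of a stopped standard Brownian motion $B$.

\begin{proposition}\label{prop:brownian}
For every stopping time $T\le1$, the law of $B_T$ lies in $\cC$. There is a law in $\cC$ that is not of this form.
\end{proposition}

Stopping at level $b>0$, or at time $1$ if that comes first, gives a law with an atom of mass $2\bar\Phi(b)$ at $b$. Letting $b\downarrow a$ and using Theorem~\ref{thm:limits}(b), we see that for no $a>0$ can the term $2\bar\Phi(a)$ in Corollary~\ref{cor:tail} be lowered.

\begin{remark}
Unlike in \cite{GY07}, $D$ cannot be replaced by the chromatic number. On a balanced complete $k$-partite graph, any coupling of $k$ uniform vectors of bits agrees with the graph. So $2(X-\E X)/\sqrt{kn}$ can tend to the average of $k$ arbitrarily coupled standard normal variables. Couple them so that either all or none exceed $u$, and so that they are independent given which case occurs. Since $\E[N\mid N>u]=u+(1+o(1))/u$, for large $u$ the average exceeds $a=u+0.9/u$ with probability tending to $\bar\Phi(u)$ as $k\to\infty$. But $\bar\Phi(u)/\bar\Phi(a)\to e^{0.9}>2$ as $u\to\infty$.
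\end{remark}

\section{Proof of Main Result}\label{sec:main}

In this section $G$ has degree at most $d$, the number $t$ is even, and $Y_1,\dots,Y_n$ are centered variables with values in $[-1,1]$ that $t$-agree with $G$. Constants in $O(\cdot)$ are absolute. Set
$$S=\frac1{\sqrt{nD}}\sum_iY_i,\qquad Q=\frac1{nD}\sum_{i\simeq j}Y_iY_j .$$
Since $|Y_iY_j|\le(Y_i^2+Y_j^2)/2$,
\begin{equation}\label{eq:Q}
|Q|\le\frac1n\sum_iY_i^2\le1 .
\end{equation}

We use two known results. The proof of \cite[Theorem 3.1]{GY07} shows that the sum of $[0,1]$-valued variables that $t$-agree with $G$ has $t$-th central moment at most $2\sqrt{\pi t}\,(nt\chi(G))^{t/2}$. Applying this to $(Y_i+1)/2$, with $\chi(G)\le D$, gives the first.

\begin{lemma}\label{lem:moment}
$\|S\|_t\le5\sqrt t$.
\end{lemma}

The second is the Mayer expansion together with Penrose's tree bound; see \cite[(2.11) and Proposition 2.4]{SS05}.

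\begin{lemma}\label{lem:mayer}
For $i_1,\dots,i_k\in[n]$, let $H$ be the graph on $[k]$ that joins $p\ne q$ when $i_p\simeq i_q$. Let $\gamma(i_1,\dots,i_k)$ be the sum of $(-1)^{|E(H')|}$ over the connected spanning subgraphs $H'$ of $H$. Then, as formal power series,
$$\log\sum_{I\text{ independent}}\ \prod_{i\in I}z_i=\sum_{k\ge1}\frac1{k!}\sum_{i_1,\dots,i_k}\gamma(i_1,\dots,i_k)\,z_{i_1}\cdots z_{i_k} .$$
Moreover, $|\gamma(i_1,\dots,i_k)|$ is at most the number of spanning trees of $H$.
\end{lemma}

The next lemma is the main step.

\begin{lemma}\label{lem:key}
Let $6\le t\le(n/D)^{1/4}$, let $\tau>0$, and let $c=e^{-11}$. Put $U=(\tau-Q)_+$ and $\Delta=(Q-\tau)_+$. Then for real $\xi$ with $|\xi|\le c\sqrt t$,
$$\Big|\E\, e^{\ii\xi S-\xi^2U/2}-e^{-\tau\xi^2/2}\Big|\le O\big(|\xi|/t\big)+3\,\E\big[e^{\xi^2\Delta/2}-1\big].$$
\end{lemma}

\begin{proof}
Consider the random polynomial
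$$f(\lambda)=\sum_{I\text{ independent}}\ \prod_{i\in I}\frac{\lambda Y_i}{\sqrt{nD}} .$$
Its constant term is $1$. By $t$-agreement, its coefficients of degrees $1,\dots,t$ have mean zero.

By Lemma~\ref{lem:mayer}, the coefficients of $\lambda$ and $\lambda^2$ in $\log f$ are $S$ and $-Q/2$. There are $k^{k-2}$ trees on $[k]$, and each is a subgraph of $H$ for at most $nD^{k-1}$ tuples $(i_1,\dots,i_k)$. So for $k\ge3$ the coefficient of $\lambda^k$ has absolute value at most
$$\frac{k^{k-2}}{k!}\cdot\frac{nD^{k-1}}{(nD)^{k/2}}\le\frac{e^k}{k^2}\Big(\frac Dn\Big)^{(k-2)/2}\le\frac{e^k}{9}\,t^{-2(k-2)} .$$
For complex $\lambda$ with $|\lambda|\le2\sqrt t$ we have $e|\lambda|/t^2\le1/2$. Thus the series converges on this disc, and
\begin{equation}\label{eq:f}
f(\lambda)=\exp\big(\lambda S-\lambda^2Q/2+R(\lambda)\big),\qquad |R(\lambda)|\le5|\lambda|^3/t^2 .
\end{equation}

We know nothing about the means of the coefficients of degree above $t$, so we bound the Taylor remainder. Write $f(\lambda)=e^{\lambda S}F(\lambda)$. By \eqref{eq:Q} and \eqref{eq:f}, on the same disc
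$$|F(\lambda)|\le\exp\big(2t+40/\sqrt t\big)\le e^{5t}.$$
For real $u$ with $|u|\le\sqrt t$, Cauchy's estimate gives $|F^{(k)}(\ii u)|/k!\le e^{5t}t^{-k/2}$. Since $|e^{\ii uS}|=1$, the Leibniz rule yields
$$\max_{|u|\le\sqrt t}\frac{|f^{(t)}(\ii u)|}{t!}\le e^{5t}\,t^{-t/2}\sum_{k=0}^t\frac{(\sqrt t\,|S|)^k}{k!} .$$
By Lemma~\ref{lem:moment}, the right side has expectation at most $e^{10t}t^{-t/2}$. The Taylor polynomial of $f$ of degree $t-1$ has mean $1$. Hence for $|\xi|\le c\sqrt t$,
\begin{equation}\label{eq:mean}
|\E f(\ii\xi)-1|\le\Big(\frac{e^{10}|\xi|}{\sqrt t}\Big)^t\le\frac{e^{10}|\xi|}{\sqrt t}\,e^{-(t-1)}=O(|\xi|/t).
\end{equation}

Finally, $\tau-Q=U-\Delta$, so \eqref{eq:f} gives
$$e^{-\tau\xi^2/2}f(\ii\xi)=e^{\ii\xi S-\xi^2U/2}\cdot e^{\xi^2\Delta/2+R(\ii\xi)} .$$
The first factor on the right has modulus at most $1$. Since $|R(\ii\xi)|\le5c^2|\xi|/t\le1$, the second factor differs from $1$ by at most $3(e^{\xi^2\Delta/2}-1)+O(|\xi|/t)$. Taking expectations and using \eqref{eq:mean} completes the proof.
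\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By adjusting $C$, we may assume that $t$ is even and at least $6$. Apply Lemma~\ref{lem:key} with $\tau=v$, and note that
$$S+\sqrt U N=\sqrt v\,\big(Z+\sqrt W N\big).$$
By \eqref{eq:Q}, $Q-v\le\frac1n\sum_i(Y_i^2-\E Y_i^2)$. The summands are centered, lie in $[-1,1]$ and $t$-agree with $G$. So Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:Delta}
\|\Delta\|_t\le5\sqrt{tD/n}\le5t^{-3/2}.
\end{equation}
Let $|\xi|\le c\sqrt t$, and put $x=\xi^2\Delta/2$ and $\beta=|\xi|/t$. Then $0\le x\le t$ and $\|x\|_t\le\beta\le c$. By Taylor's formula,
$$\E[e^x-1]\le\sum_{k=1}^{t-1}\frac{\beta^k}{k!}+\frac{e^t\beta^t}{t!}=O(\beta).$$
Thus the characteristic functions of $S+\sqrt UN$ and $\sqrt v\,N$ differ by $O(|\xi|/t)$ for $|\xi|\le c\sqrt t$. The density of $\sqrt v\,N$ is at most $v^{-1/2}$. By Esseen's smoothing inequality \cite[XVI.3]{F71}, the two distribution functions differ everywhere by at most
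$$\int_{-c\sqrt t}^{c\sqrt t}\frac{O(|\xi|/t)}{|\xi|}\,d\xi+O\Big(\frac{v^{-1/2}}{c\sqrt t}\Big)=O\Big(\frac1{\sqrt{vt}}\Big).$$
This proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
We have $\Pr[Z+\sqrt WN\ge a]\ge\Pr[Z\ge a,\ N\ge0]=\frac12\Pr[Z\ge a]$.
\end{proof}

\section{Proofs of the Limit Theorems}

We begin with two short lemmas.

\begin{lemma}\label{lem:basic}
If $(Z,W)$ satisfies \eqref{eq:center} and $W\ge0$, then $W\le1$ almost surely. The set $\cC$ is closed under weak convergence.
\end{lemma}

\begin{proof}
We have $\E e^{\lambda Z+\lambda^2W/2}=e^{\lambda^2/2}$ for real $\lambda$. If the event $\{W\ge1+\eta,\ |Z|\le L\}$ had positive probability for some $\eta,L>0$, this would fail for large $\lambda$. Next, $\E Z^2+\E W=1$, so the pairs satisfying \eqref{eq:center} form a tight family. Equation \eqref{eq:center} passes to their weak limits.
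\end{proof}

\begin{lemma}\label{lem:limit}
Fix $\tau>0$. Consider a sequence of families as in Section~\ref{sec:main}, with $t\to\infty$ and $n/D\to\infty$, such that $(Q-\tau)_+\to0$ in probability. Then the laws of $S/\sqrt\tau$ are tight and their limit points lie in $\cC$.
\end{lemma}

\begin{proof}
Lower $t$ so that it is even, is at most $(n/D)^{1/4}$, and still tends to infinity. Since $\Delta\le1$, the bound in Lemma~\ref{lem:key} tends to $0$ for each fixed $\xi$. The pairs $(S/\sqrt\tau,\,U/\tau)$ are tight, because $\E S^2\le1$ and $0\le U\le\tau+1$. Each of their limit points therefore satisfies \eqref{eq:center}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}

Part (a) follows from \eqref{eq:Delta} and Lemma~\ref{lem:limit}, after lowering $t$ as above. We prove part (b), working with signs in place of bits.

Let $b_k(j)$ be the probability that $k$ independent fair signs sum to $j$. Call a random pair of integers $(A,K)$ \emph{admissible} if $0\le K\le m$, $|A|\le m-K$, $A\equiv m-K\pmod2$, and
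$$\E\,b_K(j-A)=b_m(j)\qquad\text{for all }j.$$
Given such a pair, choose $\rho\in\{-1,0,1\}^m$ uniformly among the vectors with $K$ zeros and sum $A$. If $\rho_\ell\ne0$, give every vertex of the $\ell$-th clique the sign $\rho_\ell$. Otherwise give a fixed half of that clique a common fresh random sign, and give the other half the opposite sign. This is possible because $D$ is even.

Fix one vertex in each clique. The signs at these vertices are distributed as $\rho$ with its zeros replaced by independent fair signs. This vector is exchangeable and its sum has law $b_m$, so it is uniform on $\{-1,1\}^m$. Hence the signs are fair and agree with the graph. Their total is $DA$, so the corresponding bits have $Z=A/\sqrt m$. It remains to find admissible pairs for which the law of $A/\sqrt m$ tends to $\nu$.

Let $(Z_0,W_0)$ satisfy \eqref{eq:center}, where $Z_0$ has law $\nu$. Fix $\eta\in(0,1/4)$. With a new independent standard normal variable $N'$, set
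$$Z_1=\sqrt{1-2\eta}\,Z_0+\sqrt\eta\,N',\qquad W_1=(1-2\eta)W_0+\eta .$$
This pair also satisfies \eqref{eq:center}, and $W_1\in[\eta,1-\eta]$ by Lemma~\ref{lem:basic}. Choose $L$ with $\Pr[|Z_1|\le L]\ge1-\eta$. Let $\mathcal E$ be the intersection of $\{|Z_1|\le L\}$ with an independent event of probability $1-\eta$.

On $\mathcal E$, let $K=\lfloor W_1m\rfloor$, and let $A\equiv m-K\pmod 2$ be an integer within distance $1$ of $Z_1\sqrt m$. For large $m$ we have $|A|\le(L+1)\sqrt m\le m-K$. Put
$$q(j)=\E\big[b_K(j-A)\,1_{\mathcal E}\big].$$
We claim that, for large $m$, $q(j)\le b_m(j)$ for all $j$. Both sides vanish unless $|j|\le m$ and $j\equiv m\pmod2$, so we consider only such $j$.

By the local limit theorem for fair signs, uniformly in $j$,
$$\frac{\sqrt m}2\,q(j)=\E\Big[\frac{1_{\mathcal E}}{\sqrt{W_1}}\,\varphi\Big(\frac{j/\sqrt m-Z_1}{\sqrt{W_1}}\Big)\Big]+o(1)\le(1-\eta)\,\varphi(j/\sqrt m)+o(1).$$
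Also $\frac{\sqrt m}2b_m(j)=\varphi(j/\sqrt m)+o(1)$. This proves the claim for $|j|\le L'\sqrt m+2$, where $L'=2(L+1)/\eta$.

Now let $j\ge L'\sqrt m$. For $0\le x\le k$,
$$b_k(x+2)=b_k(x)\,g\Big(\frac{x+1}{k+1}\Big),\qquad\text{where }g(u)=\frac{1-u}{1+u}\text{ is decreasing.}$$
On $\mathcal E$ we have $|A|\le\eta j/2$ and $K+1\le(1-\eta/2)(m+1)$. Therefore $\frac{j-A+1}{K+1}\ge\frac{j+1}{m+1}$, and
$$q(j+2)\le q(j)\,g\Big(\frac{j+1}{m+1}\Big)=q(j)\,\frac{b_m(j+2)}{b_m(j)} .$$
(Outcomes with $j-A>K$ contribute zero to both sides.) The claim follows by induction on $j$, and the argument for negative $j$ is symmetric.

The nonnegative function $b_m-q$ has total mass $1-\Pr[\mathcal E]$. Outside $\mathcal E$, let $K=0$ and draw $A$ with probabilities proportional to $b_m-q$. The pair $(A,K)$ is then admissible. With probability at least $1-2\eta$ it satisfies $|A/\sqrt m-Z_1|\le m^{-1/2}$. Since $Z_1\to Z_0$ as $\eta\to0$, letting $\eta\to0$ slowly with $m$ completes the proof. \qed

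\subsection{Proof of Theorem~\ref{thm:graphs}}

For normal variables, every law in $\cC$ can be realized exactly on a finite graph.

\begin{lemma}\label{lem:realize}
Let $\Sigma$ be a positive semidefinite matrix with unit diagonal and with $\Sigma_{ij}=0$ for $i\not\simeq j$. Suppose that its largest eigenvalue is $h>1$, and that $\Sigma\one=h\one$, where $\one$ is the all-ones vector. Then for every $\nu\in\cC$ there are standard normal variables that agree with $G$ and for which $X/\sqrt{hn}$ has law $\nu$.
\end{lemma}

\begin{proof}
For $w\in[0,1]$ let
$$\Sigma_w=(1-w)\,\Sigma+w\,\frac{hI-\Sigma}{h-1} .$$
This matrix is positive semidefinite, has unit diagonal, and vanishes for $i\not\simeq j$. Also $\Sigma_w\one=(1-w)h\one$. Hence
$$\Gamma_w=\Sigma_w-(1-w)\frac hn\one\one^{T}$$
is positive semidefinite, and $\Gamma_w\one=0$.

Let $(Z,W)$ satisfy \eqref{eq:center}, where $Z$ has law $\nu$. Given $(Z,W)$, let $(X_1,\dots,X_n)$ be Gaussian with mean $Z\sqrt{h/n}\,\one$ and covariance $\Gamma_W$. Then $X=Z\sqrt{hn}$.

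Let $u\in\mathbb R^n$ be supported on an independent set, and put $\xi=\sqrt{h/n}\sum_ju_j$. Then $u^T\Gamma_Wu=|u|^2-(1-W)\xi^2$, and so
$$\E\,e^{\ii\sum_ju_jX_j}=e^{-|u|^2/2}\,e^{\xi^2/2}\,\E\,e^{\ii\xi Z-\xi^2W/2}=e^{-|u|^2/2}.$$
Thus the variables on every independent set are independent and standard normal.
\end{proof}

\begin{proof}[Proof of part (b)]
In case (i), average an optimal matrix $\Sigma$ of Definition~\ref{def:theta} over the automorphisms of $G_n$, and scale it to have unit diagonal. Then $\Sigma\one=h\one$ with $h=\vartheta(\bar G_n)\ge2$. For a unit vector $x$, the matrix $(x_i\Sigma_{ij}x_j)$ is feasible and has trace $1$, so $x^T\Sigma x\le h$.

In case (ii), let $M$ be the adjacency matrix and $\lambda$ its least eigenvalue. Take $\Sigma=I+M/|\lambda|$ and $h=1+d/|\lambda|$.

In both cases Lemma~\ref{lem:realize} applies, and $h\to\kappa$.
\end{proof}

For part (a) we need a sparse version of the matrix $P$ of Definition~\ref{def:theta}.

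\begin{lemma}\label{lem:sparse}
Assume (i) or (ii), and let $\eps>0$. There is an $r$ such that, for all large $n$, there are a set $J\subseteq[n]$ of size at least $(1-\eps)n$ and a positive semidefinite matrix $(P_{ij})_{i,j\in J}$ with the following properties. The diagonal entries equal $\kappa+\eps-1$, the entries on edges equal $-1$, and each row has at most $r$ nonzero entries.
\end{lemma}

\begin{proof}
It suffices to have diagonal entries at most $\kappa+\eps-1$, since they can then be increased.

In case (i), let $J$ be the set of vertices left after the deletion in the definition of hyperfiniteness. Take an optimal $P$ from Definition~\ref{def:theta}, and keep only the diagonal blocks indexed by the components of the graph induced on $J$.

In case (ii) we use the radial vectors from the proof of the Alon--Boppana bound \cite{N91}. Choose an integer $R$ with $\sqrt{d-1}/(2R)\le\eps$. Let $J$ consist of the vertices whose ball of radius $R+1$ induces a tree. For $i\in J$ define $u_i\in\mathbb R^n$ by $u_i(x)=(-1/\sqrt{d-1})^{k}$ if $x$ is at distance $k\le R$ from $i$, and $u_i(x)=0$ otherwise. Then $|u_i|^2=1+Rd/(d-1)$.

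Let $i,j\in J$ be adjacent. For each $0\le k<R$, exactly $2(d-1)^k$ vertices are at distance $k$ from one of $i,j$ and $k+1$ from the other. Hence $\langle u_i,u_j\rangle=-2R/\sqrt{d-1}$. The matrix $P_{ij}=\frac{\sqrt{d-1}}{2R}\langle u_i,u_j\rangle$ thus equals $-1$ on edges and $\kappa-1+\sqrt{d-1}/(2R)$ on the diagonal. It vanishes at distances greater than $2R$.
\end{proof}

\begin{proof}[Proof of part (a)]
Tightness follows from $\Var X\le Dn$. Fix $\eps\in(0,1)$, and take $r$, $J$ and $P$ from Lemma~\ref{lem:sparse}. For $i\in J$, obtain $X_i'$ by clipping $X_i$ to $[-L,L]$ and subtracting the mean. Here $L$ does not depend on $n$ and is so large that $\Var(X_i-X_i')\le\eps$. For $i\notin J$ let $X'_i=0$. Then $|X_i'|\le2L$ and $\Var X_i'\le1$, and
\begin{equation}\label{eq:trunc}
\E\Big[\Big(X-\sum_iX_i'\Big)^2\Big]\le2D\eps n .
\end{equation}
With all indices in $J$, we have the identity
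$$\sum_{i\simeq j}X_i'X_j'=(\kappa+\eps)\sum_i(X_i')^2-\sum_{i,j}P_{ij}X_i'X_j'+\sum_{i\not\simeq j}P_{ij}X_i'X_j' .$$
We bound the three sums on the right. The first has mean at most $n$ and variance $O(n)$, where constants may now depend on $\eps,d,r,L$. The second is nonnegative. The third has at most $rn$ nonzero terms, all bounded. By $4$-agreement, the terms $(i,j)$ and $(k,\ell)$ are orthogonal unless one of $k,\ell$ is equal or adjacent to one of $i,j$. So each term is orthogonal to all but $4Dr$ terms, and the third sum has second moment $O(n)$.

It follows that the variables $Y_i=X_i'/(2L)$ satisfy $(Q-\tau)_+\to0$ in probability, for $\tau=(\kappa+\eps)/(4L^2D)$. By Lemma~\ref{lem:limit}, all limit points of the laws of
$$\frac S{\sqrt\tau}=\frac{\sum_iX_i'}{\sqrt{(\kappa+\eps)n}}$$
lie in $\cC$. By \eqref{eq:trunc}, this variable is within $\sqrt{2D\eps}+\eps\sqrt D$ of $X/\sqrt{\kappa n}$ in $L^2$. Since $\eps$ is arbitrary and $\cC$ is closed, the result follows.
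\end{proof}

\subsection{Proof of Proposition~\ref{prop:brownian}}

Given the path up to time $T$, the increment $B_1-B_T$ is centered normal with variance $1-T$. So $(B_T,1-T)$ satisfies \eqref{eq:center}, which proves the first claim.

For the second claim, let $T$ be the minimum of $1$ and the hitting time of level $1$, and let $\pi_0$ be the law of $(B_T,1-T)$. On the segment $\{1\}\times[1/3,2/3]$, the measure $\pi_0$ has a density in the second coordinate that is bounded away from zero. We perturb $\pi_0$ using a series of the kind that appears in Tychonoff's solution of the heat equation.

By \cite[Theorem 1.3.5]{H83}, there is a smooth function $\phi\ge0$, not identically zero and supported in $[1/3,2/3]$, such that $\|\phi^{(k)}\|_\infty\le C_0^{k+1}(k!)^{3/2}$ for some $C_0$ and all $k$. Since $(2k)!\ge(k!)^2$, the series
$$\psi=\sum_{k\ge0}\frac{(-2)^k}{(2k)!}\,\phi^{(k)}$$
converges uniformly. Its sum is bounded and supported in $[1/3,2/3]$. Integrating each term by parts gives
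$$\int\psi(w)\,e^{-\xi^2w/2}\,dw=\cos\xi\int\phi(w)\,e^{-\xi^2w/2}\,dw .$$
Define
$$\pi=\pi_0+\eps\Big(\frac{\delta_0+\delta_2}2\otimes\phi(w)\,dw-\delta_1\otimes\psi(w)\,dw\Big).$$
For small $\eps>0$ this measure is nonnegative. Since $(1+e^{2\ii\xi})/2=e^{\ii\xi}\cos\xi$, the function $e^{\ii\xi z-\xi^2w/2}$ has the same integral under $\pi$ as under $\pi_0$. So $\pi$ is a probability measure satisfying \eqref{eq:center}. Its first marginal $\nu\in\cC$ has an atom at $2$ and gives no mass to the interval $(1,2)$.

Suppose that $B_{T'}$ has law $\nu$ for a stopping time $T'\le1$. Then with positive probability $B$ reaches $3/2$ before time $T'$. By the strong Markov property, it then stays in $(1,2)$ for one more unit of time with positive probability. On that event $B_{T'}\in(1,2)$, which is a contradiction. \qed

\end{document}
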